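# A Short Proof of Robust Identifiability in Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garfinkle and Hillar showed that finitely many noisy sparse mixtures determine any dictionary satisfying the spark condition, with error linear in the noise. We prove this using a comparison of coefficients and one double count. The constants are at least as good as the original ones, and can be exponentially better.

**Index Terms:** dictionary learning, sparse coding, identifiability, spark condition, double counting

## I. INTRODUCTION

A dictionary learned from data can be interpreted only if the data determine it. Say that $A\in\mathbb R^{n\times m}$ and $a_1,\dots,a_N\in\mathbb R^m$ *represent* a dataset $Y=\{y_1,\dots,y_N\}$ *within* $\varepsilon$ if every $a_t$ is $k$-sparse (has at most $k$ nonzero entries) and
$$\|y_t-Aa_t\|\le\varepsilon,\qquad t=1,\dots,N.$$
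Unmarked norms are Euclidean, and $1\le k<m$ throughout. The order and scale of the columns $A_i$ cannot be seen in $Y$, so uniqueness has to be understood as follows.

**Definition 1.** A representation $(A,a_t)$ of $Y$ within $\varepsilon$ is *unique with constants* $C,C'$ if, for every representation $(B,b_t)$ of $Y$ within $\varepsilon$ with $B\in\mathbb R^{n\times m}$, some permutation matrix $P$ and invertible diagonal matrix $D$ give
$$\|A_i-(BPD)_i\|\le C\varepsilon,\qquad \|a_t-D^{-1}P^\top b_t\|_1\le C'\varepsilon\qquad\text{for all } i,t.$$

Nothing is assumed about the columns of $B$.

The noiseless question was studied by Georgiev, Theis and Cichocki [4] and by Aharon, Elad and Bruckstein [5]. Hillar and Sommer [3] settled it under the *spark condition*, which asks that $A$ be injective on $k$-sparse vectors. Equivalently, $\alpha_{2k}>0$, where
$$\alpha_s:=\min\{\|Ax\| : x\text{ is } s\text{-sparse},\ \|x\|=1\}.$$
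The extension to noisy data is the main theorem of Garfinkle and Hillar [1], later published in a more general form [2].

**Theorem 1.** *Let $N\ge m\left[(k-1)\binom mk+1\right]$; for example, $N=mk\binom mk$. One can choose $k$-sparse $a_1,\dots,a_N\in\mathbb R^m$ so that the following holds. For each $A\in\mathbb R^{n\times m}$ satisfying the spark condition there are $\varepsilon_0,C,C'>0$ such that, whenever $(A,a_t)$ represents a dataset within $\varepsilon\le\varepsilon_0$, the representation is unique with constants $C,C'$.*

To make this explicit, let $\mathcal T$ consist of the $m$ cyclic intervals $\{i,\dots,i+k-1\}\bmod m$. Put
$$\kappa:=\min\left\{1+\frac{2k}{\alpha_{2k}},\ \frac{k}{\sqrt{\phi_k(A)}}\right\}\ \ge 1. \tag{1}$$
Here $\phi_k(A)\in(0,1]$ is the angle parameter of [1], recalled in Appendix B. The proof works with the first entry of the minimum alone. The second is included to recover the constants of [1].

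**Theorem 2 (explicit form).** *Let $A$ have unit columns and satisfy the spark condition. Suppose that each $S\in\mathcal T$ supports more than $(k-1)\binom mk$ of the $a_t$, and that for some $\sigma>0$ any $k$ of those on the same $S$ satisfy*
$$\Big\|\sum_{l=1}^k c_la_{t_l}\Big\|\ge\sigma\|c\|\qquad\text{for all } c\in\mathbb R^k. \tag{2}$$
*Set $C=2\sqrt k\,\kappa/(\alpha_k\sigma)$, and assume $C\varepsilon<\alpha_2/\sqrt2$. If $(A,a_t)$ and $(B,b_t)$, with $B\in\mathbb R^{n\times m}$, represent the same dataset within $\varepsilon$, then there are a permutation matrix $P$ and an invertible diagonal $D$ such that, with $\hat a_t=D^{-1}P^\top b_t$,*
$$\|A_i-(BPD)_i\|\le C\varepsilon, \tag{3}$$
$$\alpha_{2k}\|a_t-\hat a_t\|\le(2+C\|\hat a_t\|_1)\,\varepsilon \tag{4}$$
*for all $i,t$. If also $C\varepsilon<L:=\alpha_{2k}/\sqrt{2k}$, then*
$$\|a_t-\hat a_t\|_1\le\frac{2+C\|a_t\|_1}{L-C\varepsilon}\,\varepsilon. \tag{5}$$

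**Remark 1.** By (1), we have $C\le 2k^{3/2}/(\alpha_k\sigma\phi_k(A))$, and every $\varepsilon<\alpha_2\alpha_k\sigma\phi_k(A)/(2k)^{3/2}$ is allowed. So Theorem 2 contains [1, Remark 1], once three slips in that manuscript are corrected.

- The exponent is printed as $2/3$, but its equations (23)–(24) give $3/2$.
- Its matrix bound is the column bound (3) times $\sqrt m$. That factor is right for the Frobenius norm; the induced $1$-norm takes $\sqrt n$.
- Its code error $b_t-PDa_t$ changes under $(B,b_t)\mapsto(\lambda B,b_t/\lambda)$. We use the invariant error $a_t-\hat a_t$, as [2] does, and (4) is the inequality derived just before [1, (14)]. If $B$ has unit columns, our $D$ has entries of modulus at most $1$, so (5) bounds $\|b_t-PDa_t\|_1$ too.

The simplest earlier proof known to us is that of [1], [2]. Related results assume more. Cohen and Gillis [6] treat exact data and full column rank. The recent papers [7], [8] work with whole distributions and impose a restricted isometry or spark condition on both dictionaries.

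We keep the outer frame of the earlier proofs. The Vandermonde samples and the pigeonhole step come from [3]. The cyclic intervals, the idea of locating columns near intersections of spans, the incidences that we count, and the passage from dictionaries to codes come from [1]. What changes is the central part of the argument, as Table I shows.

**Table I. The steps that are replaced.**

| Step | In [1] | Here |
|---|---|---|
| A point near several spans is near their intersection | A convergence theorem for alternating projections [9], with an induction | Compare coefficient vectors |
| Approximation of one span by another can be reversed | Symmetry of the gap between subspaces [10] | The angle between two vectors is symmetric |
| Columns can be matched | Bounds on sizes of intersections, a pigeonhole-and-delete iteration, and reduction to the case $k=1$ | One sum, for all $k$ at once |

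Section II derives both theorems from a single lemma. Section III extends the argument to other supports and dictionary sizes, and Section IV discusses the constants. Appendix A proves the lemma, and Appendix B treats $\phi_k(A)$. No result from the references is used in the proofs.

## II. DETERMINISTIC UNIQUENESS THEOREM

Write $[m]=\{1,\dots,m\}$ and $U_S=\operatorname{Span}\{A_i:i\in S\}$, with $U_\emptyset=\{0\}$. Let $d(z,U)$ be the distance from $z$ to $U$. For nonzero $u,v$, the angle $\angle(u,v)\in[0,\pi/2]$ between their lines satisfies
$$\sin\angle(u,v)=\frac{d(u,\mathbb Rv)}{\|u\|}=\frac{d(v,\mathbb Ru)}{\|v\|}. \tag{6}$$
Let $\mathcal T_i$ be the family of intervals containing $i$. All we need to know about the $m$ sets in $\mathcal T$ is that
$$|\mathcal T_i|=k,\qquad \bigcap\mathcal T_i=\{i\}. \tag{7}$$
For the second identity, delete any $l\ne i$ from the cycle. The remaining path has $m-1\ge k$ points, so it contains an interval through $i$.

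The idea is easiest to see without noise. Suppose each $U_S$, $S\in\mathcal T$, has a basis consisting of $k$ columns of $B$. A column used in these bases equals $Ax$ for a unique nonzero $k$-sparse $x$, and $x$ is supported in every $S$ whose basis uses that column. By (7), a column is therefore used at most $k$ times, and exactly $k$ times only if it is a multiple of some $A_i$. But the $m$ columns are used $mk$ times in all, so each is such a multiple. No two are multiples of the same $A_i$, since they would lie in a common basis.

The same count works in the presence of noise.

**Lemma 1 (Main Lemma).** *Let $A,B\in\mathbb R^{n\times m}$, where $A$ has unit columns and satisfies the spark condition. Let $\delta\ge0$ and $\Delta:=\kappa\delta<\alpha_2/\sqrt2$. Suppose that for each $S\in\mathcal T$ a set $\pi(S)\subseteq[m]$ indexes $k$ linearly independent columns of $B$, whose span $V_S$ satisfies*
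$$d(v,U_S)\le\delta\|v\|\qquad\text{for all } v\in V_S. \tag{8}$$
*Then some permutation $p$ of $[m]$ has $B_{p(i)}\neq0$ and $\sin\angle(A_i,B_{p(i)})\le\Delta$ for all $i$.*

The proof is in Appendix A. Note that $\delta\le\Delta<1$, because $\kappa\ge1\ge\alpha_2$.

*Proof of Theorem 2.* Put $\delta=2\sqrt k\,\varepsilon/(\alpha_k\sigma)$, so that $\Delta=\kappa\delta=C\varepsilon$. Fix $S\in\mathcal T$. By pigeonholing, there are $k$ samples $a_{t_1},\dots,a_{t_k}$ supported in $S$ whose codes $b_{t_l}$ are all supported in one $k$-set $\pi(S)$. Let $V_S$ be the span of the corresponding columns of $B$. For $0\ne c\in\mathbb R^k$, set
$$u=\sum_l c_lAa_{t_l}\in U_S,\qquad v=\sum_l c_lBb_{t_l}\in V_S.$$
By (2), $\|u\|\ge\alpha_k\sigma\|c\|>0$. Since $\|Aa_t-Bb_t\|\le2\varepsilon$ for every $t$,
$$\|u-v\|\le2\varepsilon\|c\|_1\le\delta\|u\|<\|u\|. \tag{9}$$
Hence $v\ne0$, and the linear map $c\mapsto v$ is injective. As $V_S$ is spanned by $k$ columns, these columns are independent and every nonzero $v\in V_S$ arises in this way. By (6) and (9),
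$$\frac{d(v,U_S)}{\|v\|}\le\sin\angle(u,v)\le\delta,$$
which is (8).

Take $p$ from Lemma 1, and let $D_{ii}B_{p(i)}$ be the orthogonal projection of $A_i$ onto $\mathbb RB_{p(i)}$. It lies within $\Delta<1$ of the unit vector $A_i$, so $D_{ii}\ne0$. With $Pe_i=e_{p(i)}$, this is (3).

For the codes, $a_t-\hat a_t$ is $2k$-sparse and
$$A(a_t-\hat a_t)=(Aa_t-Bb_t)+(BPD-A)\hat a_t .$$
Taking norms gives (4). The left side of (4) is at least $L\|a_t-\hat a_t\|_1$, and $\|\hat a_t\|_1\le\|a_t\|_1+\|a_t-\hat a_t\|_1$. Rearranging gives (5). ∎

*Proof of Theorem 1.* Share the indices $t=1,\dots,N$ as evenly as possible among the intervals in $\mathcal T$. Give $a_t$ the entries $1,t,\dots,t^{k-1}$ on its interval and zeros elsewhere. Any $k$ samples on one interval are independent, by the Vandermonde determinant.

Write $A=A'\Lambda$, where $A'$ has unit columns and $\Lambda$ is positive diagonal. The vectors $\Lambda a_t$ have the same supports and independence property. Being finite in number, they satisfy (2) for some $\sigma>0$. Apply Theorem 2 to $(A',\Lambda a_t)$, taking $\varepsilon_0=L/(2C)$, and then replace $D$ by $D\Lambda$. This multiplies the bound (3) by at most $\max_i\Lambda_{ii}$ and the bound (5) by at most $\max_i\Lambda_{ii}^{-1}$. ∎

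**Remark 2.** Definition 2 of [1] also asks that the $\varepsilon$-ball about $y_t$ meet just one span of $k$ columns of $A$. This holds once $2\varepsilon<\alpha_{2k}$. Indeed, if a $k$-sparse $x$ has $\|y_t-Ax\|\le\varepsilon$, then $\|x-a_t\|<1$. The $k$ nonzero entries of $a_t$ are at least $1$, so $x$ has the same support as $a_t$.

## III. OTHER SUPPORTS AND CODING DIMENSIONS

The same argument gives the dictionary-recovery statements of [2, Theorem 1] and [1, Theorem 2], with different constants. Let $\mathcal H$ be a family of $k$-subsets of $[m]$. Assume that for each $i$, the family $\mathcal H_i$ of members containing $i$ has size $r$ and intersection $\{i\}$.

**Theorem 3.** *Let $A$ have unit columns, and let $\alpha>0$ satisfy $\|Ax\|\ge\alpha\|x\|$ for all $x$ supported in a union of two members of $\mathcal H$. Let $m'\ge k$, and suppose each $S\in\mathcal H$ supports more than $(k-1)\binom{m'}k$ samples, any $k$ of which satisfy (2). Put $C=2\sqrt k\,(1+2k/\alpha)/(\alpha\sigma)$.*

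*If $(A,a_t)$ and $(B,b_t)$, with $B\in\mathbb R^{n\times m'}$, represent the same dataset within $\varepsilon<\alpha_2/(\sqrt2\,C)$, then $m'\ge m$. Moreover, at least $m-(r-1)(m'-m)$ columns of $A$ lie within $C\varepsilon$ of nonzero multiples of distinct columns of $B$. All $m$ do if $B$ satisfies the spark condition and $\varepsilon$ is small enough in terms of $B$.*

*Proof.* Run Section II and Appendix A with $\alpha$ in place of $\alpha_k$ and $\alpha_{2k}$, with $\kappa=1+2k/\alpha$, and with subfamilies of size $r$ in place of size $k$. The families $\mathcal F_j=\{S:j\in\pi(S)\}$ then have at most $r$ members, and those with exactly $r$ match their columns $B_j$ to distinct columns of $A$. Only the sum (11) changes. If $g$ of the families have size $r$, then
$$rm=k|\mathcal H|=\sum_{j=1}^{m'}|\mathcal F_j|\le(r-1)m'+g\le rm'.$$
This gives the first two assertions.

For the last, normalize the columns of $B$. The vectors $u$ in (9) range over all of $U_S\setminus\{0\}$, so $d(A_i,V_S)\le\delta$ for $S\in\mathcal H_i$. For small $\delta$, Lemma 2 below, applied to $B$, puts $A_i$ at distance less than $1$ from the span of the columns indexed by $\bigcap_{S\in\mathcal H_i}\pi(S)$. This set therefore contains some $j$. Then $\mathcal F_j=\mathcal H_i$, so $A_i$ is matched. ∎

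## IV. DISCUSSION

Comparing coefficients shows that angles between subspaces need not enter the stability constant at all:
$$C\le\frac{6k^{3/2}}{\alpha_k\,\alpha_{2k}\,\sigma}.$$

This can be much smaller than the constant in [1]. Take $m=2k$ unit columns with $\langle A_i,A_{i+k}\rangle=\frac12$ for $i\le k$ and all other pairs orthogonal. Then $\alpha_{2k}=1/\sqrt2$, so $C\le12k^{3/2}/\sigma$. Now list the intervals starting at $k,k-1,\dots,1$ in that order. Each of the $k-1$ angles in (12) is at most $\pi/3$, as the pairs $A_i,A_{i+k}$ show. Hence $\phi_k(A)\le(3/4)^{k-1}$, and the constant of [1] is at least $2k^{3/2}(4/3)^{k-1}/\sigma$. (The constant of [2] optimizes over orderings, so this comparison concerns [1] only.)

We have not improved the sample size of [2]. The factor $\binom mk$ enters only through the pigeonhole step.

## APPENDIX A: COMBINATORIAL MATRIX THEORY

The following estimate is of the kind called linear regularity [11]. For spans of columns it follows directly from the definition of $\alpha_{2k}$.

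**Lemma 2.** *Let $A$ have unit columns and satisfy the spark condition, and let $\mathcal G$ be a nonempty family of $k$-subsets of $[m]$. If $d(z,U_S)\le\rho$ for all $S\in\mathcal G$, then $d(z,U_{\cap\mathcal G})\le(1+2k/\alpha_{2k})\rho$.*

*Proof.* Choose $x_S$ supported in $S$ with $\|z-Ax_S\|\le\rho$. Then $\|x_S-x_{S'}\|\le2\rho/\alpha_{2k}$ for all $S,S'\in\mathcal G$. Fix $S$. Each coordinate outside $\bigcap\mathcal G$ vanishes in some $x_{S'}$, so in $x_S$ it has modulus at most $2\rho/\alpha_{2k}$. Setting these entries of $x_S$ to zero moves $Ax_S$ into $U_{\cap\mathcal G}$, by a distance of at most $2k\rho/\alpha_{2k}$. ∎

Appendix B gives the alternative factor $k/\sqrt{\phi_k(A)}$ when $\mathcal G$ consists of $k$ intervals. For such $\mathcal G$ we thus have
$$d(z,U_{\cap\mathcal G})\le\kappa\max_{S\in\mathcal G}d(z,U_S). \tag{10}$$

*Proof of Lemma 1.* We begin with a claim.

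> If $z\ne0$ lies in $V_S$ for at least $k$ intervals $S$, then these intervals are exactly the members of some $\mathcal T_i$, and $\sin\angle(z,A_i)\le\Delta$.

Scale so that $\|z\|=1$, and let $\mathcal G$ consist of any $k$ of these intervals. By (8) and (10), $d(z,U_{\cap\mathcal G})\le\Delta<1$, so $\bigcap\mathcal G$ contains some $i$. By (7), $\mathcal G=\mathcal T_i$ and $\sin\angle(z,A_i)\le\Delta$. A different choice of $\mathcal G$ would give the same bound for an index $l\ne i$. Then $\theta=\angle(A_i,A_l)\le2\arcsin\Delta$, and for a suitable sign
$$\sqrt2\,\alpha_2\le\|A_i\pm A_l\|=2\sin(\theta/2)\le2\Delta,$$
contrary to hypothesis. So there is only one choice of $\mathcal G$, and the claim follows.

Now let $\mathcal F_j=\{S\in\mathcal T:j\in\pi(S)\}$. For $S\in\mathcal F_j$, the column $B_j$ is a nonzero vector of $V_S$, so the claim gives $|\mathcal F_j|\le k$. On the other hand,
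$$\sum_{j=1}^m|\mathcal F_j|=\sum_{S\in\mathcal T}|\pi(S)|=mk. \tag{11}$$
Hence $|\mathcal F_j|=k$ for every $j$. By the claim, $\mathcal F_j=\mathcal T_{q(j)}$ for some index $q(j)$, and $\sin\angle(B_j,A_{q(j)})\le\Delta$.

Suppose $q(j)=q(j')=i$ with $j\ne j'$. Then $j,j'\in\pi(S)$ for every $S\in\mathcal T_i$, so $B_j$ and $B_{j'}$ span a plane inside each of these $V_S$. The plane contains a nonzero $z\perp A_i$, contradicting the claim. Thus $q$ is a permutation, and we take $p=q^{-1}$. ∎

## APPENDIX B: CALCULATING $C$ FROM ANGLES

This appendix is needed only for the second entry of (1).

The *Friedrichs angle* $\theta(V,W)$ of subspaces $V,W\subseteq\mathbb R^n$ is the least angle between nonzero $v\in V$ and $w\in W$ that are both orthogonal to $V\cap W$. It is $\pi/2$ if there is no such pair, and it is always positive by compactness. For a list $S_1,\dots,S_k$ of distinct intervals, put
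$$W_l=U_{S_l}\cap\dots\cap U_{S_k},\qquad s_l=\sin\theta(U_{S_l},W_{l+1}),\qquad s=s_1\cdots s_{k-1}. \tag{12}$$
Then $\phi_k(A)$ is the minimum of $1-\sqrt{1-s^2}$ over all such lists. In particular, $0<\phi_k(A)\le s^2$. (Definition 4 of [1] leaves the length of the list unspecified. We use $k$, as its proof does; admitting further lengths could only decrease $\phi_k(A)$.)

We need only the elementary inequality
$$\sin\theta(V,W)\;d(z,V\cap W)\le d(z,V)+d(z,W). \tag{13}$$
To prove it, subtract from $z$ its projection onto $V\cap W$, which changes no term. By scaling, we may assume that $z$ is a unit vector orthogonal to $V\cap W$. Its projections $v,w$ onto $V,W$ are then also orthogonal to $V\cap W$. If either is zero, the right side of (13) is at least $1$ and we are done. Otherwise $\theta(V,W)\le\angle(v,z)+\angle(z,w)$. All three angles lie in $[0,\pi/2]$, so
$$\sin\theta(V,W)\le\sin\angle(v,z)+\sin\angle(z,w)=d(z,V)+d(z,W).$$

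Now suppose $d(z,U_{S_l})\le\rho$ for all $l$. By (13),
$$s_l\,d(z,W_l)\le\rho+d(z,W_{l+1}),\qquad l=1,\dots,k-1.$$
Since $d(z,W_k)\le\rho$ and each $s_l\le1$, these combine to give $s\,d(z,W_1)\le k\rho$. Lemma 2 with $\rho=0$ shows that $W_1=U_{S_1\cap\dots\cap S_k}$. As $s\ge\sqrt{\phi_k(A)}$, inequality (10) holds with the factor $k/\sqrt{\phi_k(A)}$. ∎
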